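# Alpha-Beta HMM on Fine Grids: A Sharp Learning Threshold and a Critical Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha\beta$-HMM filter of Sui et al. is intended for models with too many states for a transition matrix to be estimated. We ask whether it still identifies the true state when the number $M$ of states grows, while the fraction $h=\alpha M$ of belief discarded at each step stays fixed. For states on a grid in a $d$-dimensional exponential family, we prove that there is a sharp threshold $h_c$. Below it, the steady-state error probability vanishes polynomially in $M$. Above it, the belief on the true state is $O(1/M)$ and, for continuous observations, the error probability tends to one. We show that $h_c>0$ if and only if $\max\{1,\beta\}<d/2$. The deterministic reference system used to analyze the filter misses this transition in the step size $\beta$. When $h_c=0$, we find the exact power of $M$ at which $\alpha$ must vanish. For scalar states, it is $M^{-\max\{2,\beta+1/2\}}$.

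## I. Introduction

A filter that tracks a changing state must discard old evidence, and this normally limits its precision. The issue is most acute when the candidate states discretize a continuous parameter, because neighboring states can then be separated only by a long record.

Sui et al. [1] proposed the $\alpha\beta$-HMM, which replaces the transition matrix by an exit probability $\alpha$ and raises the likelihood to a power $\beta$. Fine discretization is one of their motivations. They analyze a noise-free reference system and transfer the conclusions to the filter through an error bound that becomes vacuous as the grid is refined. This leaves a basic question: *can a filter that discards a fixed fraction of its belief at every step pick out the true state from an arbitrarily fine grid?* We show that it can, and determine when.

Three lines of research are relevant. The first treats a fixed number of states with rare switches. The error asymptotics of the optimal filter are due to Khasminskii and Zeitouni [2], and adaptive social learning and window decoders have recently been compared with it [3], [4]. In these works the states remain separated and the forgetting rate vanishes. The $\alpha\beta$-HMM recursion is also the fixed-share update [5], and for $\beta=1$ its continuum version is Bayesian changepoint filtering [6], [7]. The expansion over restart times used below is standard there.

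A second line concerns condensation. On a fine grid, the reference system is Kingman's mutation–selection model [8], whose threshold is classical. Variants with random mutation probabilities [9] or independent noise at each site [10] have been studied. In a filter, all sites are driven by the same observation, and the noise difference between neighbors vanishes with their distance.

A third line, on disordered pinning and copolymer models, supplies our tools: rare stretches [11], fractional moments [12], and coarse graining [13]. The closest analogue of our Lemma 5 is Mourrat's summability theorem [14]. Our segment weights are integrated likelihood ratios, and we need bounds uniform in the grid, so we prove the required estimates directly.

The contributions are as follows.

- We identify a threshold $h_c$ and prove that it is positive exactly when $\max\{1,\beta\}<d/2$, settling the boundary case $\beta=d/2$ as well (Theorem 1).
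- We prove that the filter learns for every $h<h_c$ and fails for every $h>h_c$, and we identify the limiting belief (Theorem 2).
- We determine the exponent with which $\alpha$ must decrease when no fixed $h$ suffices (Theorem 3).

## II. Problem Setup and Representation of the Algorithm

### A. Notation

Positive constants $c,C$ may change from line to line. They never depend on $M$ or on time indices, and they depend on $h$ only in arguments where $h$ is fixed. We write $\|X\|_\gamma=(\mathbb E X^\gamma)^{1/\gamma}$ and
$$\bar\gamma=1/\max\{1,\beta\}.$$
We repeatedly use $(\sum x_j)^\gamma\le\sum x_j^\gamma$ for $x_j\ge0$ and $0<\gamma\le1$.

### B. Problem Formulation and Assumptions

As in the steady-state analysis of [1], the observations $\xi_t$, $t\in\mathbb Z$, are i.i.d. under a true state $\theta_0$. We choose coordinates so that $\theta_0=0$.

**Assumption 1 (Regular Likelihoods).** The observations take values in $\mathbb R^d$ and have mean zero and nonsingular covariance. Moreover,
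$$\frac{L(\xi|\theta)}{L(\xi|\theta_0)}=e^{\theta\cdot\xi-A(\theta)},\qquad A(\theta)=\log\mathbb E e^{\theta\cdot\xi}\le C|\theta|^2\quad(\theta\in\mathbb R^d).$$

This covers Gaussian location models and, after centering, minimal exponential families with bounded sufficient statistics. On every compact set, $cI\preceq\nabla^2A\preceq CI$.

**Assumption 2 (Refining Grid).** A fixed box $K$ contains $\theta_0$ in its interior. Along a sequence $\Delta\downarrow0$, it is tiled by $M$ cubes of side $\Delta$ whose centers form the state set $\Theta_M\subset\Delta\mathbb Z^d$.

Thus $M\asymp\Delta^{-d}$. Let $q$ and $q_M$ be the uniform distributions on $K$ and $\Theta_M$. With $h=\alpha M\in(0,1)$ and $\beta>0$, the $\alpha\beta$-HMM is
$$\mu_t(\theta)\propto\Big((1-h)\mu_{t-1}(\theta)+\frac hM\Big)L^\beta(\xi_t|\theta),\qquad\theta\in\Theta_M. \tag{1}$$

The prediction step is a strictly positive matrix. By Birkhoff's theorem [15], it has bounded image and is a strict contraction in Hilbert's projective metric. The measurement step is an isometry in that metric. Hence the filter started at time $u\to-\infty$ converges to a stationary function of the past observations, whatever the initial belief. From now on $\mu_t$ denotes this steady state. Its error probability is
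$$p^e_M=\mathbb P\big[\mu_0(\theta)\ge\mu_0(\theta_0)\text{ for some }\theta\ne\theta_0\big].$$

### C. From the Recursion to Chains of Restarts

Put $\lambda=h/(1-h)$ and $S_{s,t}=\xi_{s+1}+\dots+\xi_t$. For $s<t$, define
$$r_{s,t}(\theta)=e^{\beta[\theta\cdot S_{s,t}-(t-s)A(\theta)]},$$
$$W_{s,t}=\int r_{s,t}\,dq,\qquad W^M_{s,t}=\int r_{s,t}\,dq_M,\qquad \widetilde W^M_{s,t}=W^M_{s,t}-\frac1M .$$
The last weight omits the true state. Both grid weights converge to $W_{s,t}$ as $M\to\infty$.

A *chain* is a finite increasing sequence of times, and its consecutive pairs are *jumps*. For segment weights $w$, let
$$G_{s,t}[w]=\sum_{k}\ \sum_{s=t_0<\dots<t_k=t}\ \prod_{j=1}^k\lambda w_{t_{j-1},t_j},\qquad U[w]=\sum_{s\le0}G_{s,0}[w],$$
with $G_{t,t}=1$. We abbreviate $G=G[W]$, $G^M=G[W^M]$ and $U=U[W]$. Concatenating chains gives $G_{s,u}[w]\ge G_{s,t}[w]G_{t,u}[w]$.

**Lemma 1.** Let $Y_t=1/\mu_t(\theta_0)$. There are positive variables $Z_t$ such that, with $z_t=Z_t/Y_t$,
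$$z_t=\frac\lambda M\sum_{s<t}Z_s,\qquad Z_t\ge Z_sG^M_{s,t}\quad(s\le t), \tag{2}$$
$$\frac{\mu_t(\theta)}{\mu_t(\theta_0)}=\sum_{s<t}\pi_{s,t}r_{s,t}(\theta),\qquad
\pi_{s,t}=\frac{\lambda Z_s}{Mz_t}=\frac{\lambda Y_s}{M}\prod_{j=s}^{t-1}\Big(1+\frac{\lambda Y_j}{M}\Big)^{-1}. \tag{3}$$
Furthermore, $Y_0\le U[\widetilde W^M]$.

*Proof.* See Supplementary Material I.

The weights $\pi_{s,t}$ sum to one over $s<t$. They describe the age of the evidence held by the filter.

## III. Steady State of the Reference System

The reference system of [1] replaces each log-likelihood ratio by its mean, which here amounts to setting $\xi_t=0$. Let $\hat\mu_M$ be its fixed-point belief on $\theta_0$, and define
$$J(\beta)=\int\frac{q(d\theta)}{e^{\beta A(\theta)}-1}.$$
The following is Kingman's criterion [8] in our notation.

**Lemma 2.** For fixed $h$, we have $\hat\mu_M\to\max\{0,1-\lambda J(\beta)\}$.

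*Proof.* See Supplementary Material II.

The integral is finite exactly when $d\ge3$, and it then decreases to zero as $\beta\to\infty$. In these dimensions, the reference system predicts that a large enough step size compensates for any amount of forgetting.

## IV. Steady State of the Stochastic System

### A. Segment Weights and the Threshold

For an integer interval $I$, let $O_I=\max\{|S_{s,t}|^2:s\le t,\ s,t\in I\}$.

**Lemma 3.** The segment weights have the following properties.

1. With $n=t-s$,
$$\min\{W_{s,t},W^M_{s,t}\}\ge cn^{-d/2},\qquad W^M_{s,t}\le e^{Cn\Delta^2}W_{s,t}. \tag{4}$$
For $\theta$ in a fixed compact subset of the interior of $K$,
$$W_{s,t}\ge cn^{-d/2}r_{s,t}(\theta). \tag{5}$$

2. Fix $0<\gamma<\bar\gamma$. For $u<v$ there is a variable $V_{u,v}$, depending only on $\xi_{u+1},\dots,\xi_v$ and not on $M$, with $\mathbb EV_{u,v}^\gamma\le C$. Writing $n=v-u$, it satisfies
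$$\max_{\theta\in\Theta_M\setminus\{\theta_0\}}r_{u,v}(\theta)\le V_{u,v}e^{-cn\Delta^2}. \tag{6}$$
If $I$ ends at $u$ and $I'$ starts at $v$, then for all $s\in I$ and $t\in I'$,
$$\widetilde W^M_{s,t}\le Cn^{-d/2}e^{-cn\Delta^2}\,V_{u,v}\,e^{C(O_I+O_{I'})/n}. \tag{7}$$
In particular, $\mathbb EW_{0,n}^\gamma\le Cn^{-\gamma d/2}$.

3. Uniformly in $I$, $\mathbb Ee^{cO_I/|I|}\le C$.

*Proof.* See Supplementary Material III.

**Definition 1 (Threshold).** Let
$$\lambda_c=\inf\{\lambda>0:\mathbb E\log G_{0,n}>0\text{ for some }n\ge1\},\qquad h_c=\frac{\lambda_c}{1+\lambda_c}.$$

These expectations are finite and increase with $\lambda$. The next lemma limits how often a stretch of data can favor restarts below the threshold.

**Lemma 4.** Let $X_n=n^{-d/2}\sum_{0<s\le t\le n}G_{s,t}$. If $0<\lambda<\lambda_c$, then $\mathbb P[X_n>x]\le Cx^{-2/d}$ for all $n\ge1$ and $x>0$.

*Proof.* See Supplementary Material IV.

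### B. The Critical Step Size

**Theorem 1.** Under Assumptions 1 and 2,
$$h_c>0\quad\Longleftrightarrow\quad\max\{1,\beta\}<d/2 .$$
Moreover, for every $\gamma\in(0,1]$,
$$\Big(\sum_{n\ge1}\mathbb EW_{0,n}^\gamma\Big)^{-1/\gamma}\le\lambda_c\le\frac1{J(\beta)}. \tag{8}$$

*Proof.* See Supplementary Material V.

Informally, interrupting a stretch of $n$ observations costs a factor $n^{-d/2}$, because the state must be learned again. The choice of where to interrupt gains a factor $n$. Isolating the most misleading short burst, whose likelihood ratio is about $n$, gains a factor $n^\beta$. Long memory survives only if the cost beats both gains. The reference system contains no bursts and sees only the first.

### C. Error Probability and Learning Performance

The main technical step is a moment bound that holds all the way up to the threshold.

**Lemma 5.** If $0<\lambda<\lambda_c$, there are $\gamma\in(2/d,\bar\gamma)$ and $M_0$ such that $\bar w=\sup_{M\ge M_0}\widetilde W^M$ satisfies $\mathbb E\,U[\bar w]^\gamma<\infty$.

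*Proof.* See Supplementary Material VI.

**Theorem 2.** Fix $h$ and $\beta$, and let $M\to\infty$.

1. If $h<h_c$, then $\mu_0(\theta_0)\to1/U>0$ almost surely, and $p^e_M\le CM^{-c}$.
2. If $h>h_c$, then $\sup_MM\mu_0(\theta_0)<\infty$ almost surely, and
$$\liminf_{M\to\infty}p^e_M\ge1-\max_x\mathbb P[\xi_0=x]. \tag{9}$$
In particular, $p^e_M\to1$ if the observation law has no atoms.

*Proof.* See Supplementary Material VII.

For $d\ge3$ and $\beta\ge d/2$, the filter therefore fails at every fixed $h$, although its reference system assigns belief close to one to the truth when $h$ is small.

**Remark 1 (Linearization).** The linearized filter of [1] has steady-state log-belief ratios $\beta\sum_{k\ge0}(1-h)^k[\theta\cdot\xi_{-k}-A(\theta)]$. These satisfy inequality (14) below with $T=1/h$, so (9) holds for every $h$, $\beta$ and $d$. The learning phase exists only for the nonlinear recursion.

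**Remark 2 (Adaptation).** Suppose the state switches after time $0$ to a fixed interior point $\theta'\ne\theta_0$. The pathwise relations (2) give
$$\mu_n(\theta_0)\le\frac1{\lambda W^M_{0,n}}+\frac1M\sum_{s=0}^{n-1}\frac1{W^M_{s,n}}.$$
By (5), $\limsup_M\mu_n(\theta_0)\le Cn^{d/2}/r_{0,n}(\theta')$, which almost surely decays exponentially in $n$. Even in the learning phase, the old state is abandoned in a time that stays bounded as $M\to\infty$.

## V. Parameter Selection on Fine Grids

When $h_c=0$, the discarded fraction must shrink as the grid is refined. The next theorem gives the rate.

**Theorem 3.** Let $h=M^{-a}$ with $a>0$, and put
$$a_c=\max\Big\{\frac2d-1,\ \frac\beta d-\frac12\Big\}.$$
If $a>a_c$, then $\mu_0(\theta_0)\to1$ in probability, and hence $p^e_M\to0$. If $a<a_c$, then $\mu_0(\theta_0)\to0$ in probability.

*Proof.* See Supplementary Material VIII.

The critical order of the exit probability is thus $\alpha=M^{-1-a_c}$. For scalar states it is $M^{-2}$ as long as $\beta\le3/2$, and $M^{-\beta-1/2}$ beyond that value.

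## VI. A Gaussian Example

Let $L(\cdot|\theta)=\mathcal N(\theta,I_d)$. For $\beta<1$, we have $\sum_n\mathbb EW_{0,n}=J(\beta(1-\beta))$, so (8) gives
$$\frac1{1+J(\beta(1-\beta))}\le h_c\le\frac1{1+J(\beta)}.$$
Expanding the integrand in a geometric series shows that $J(\beta)\le(2\pi/\beta)^{d/2}\zeta(d/2)/\mathrm{vol}(K)$ for $d\ge3$.

Take $K=[-5,5]^3$. Then $J(1/4)<0.33$ and $J(3/2)<0.023$, with the following consequences.

- With $\beta=1/2$, we have $h_c>3/4$. The filter can discard three quarters of its belief at every step, and its error probability still tends to zero.
- With $\beta=3/2$ and any $h\le1/2$, the reference belief on the truth has a limit above $0.97$. The actual belief tends to zero, and the error probability tends to one.

For the mismatched variances studied in [1], all three theorems apply with $\beta$ replaced by $\beta\sigma_{\rm obs}^2/\sigma_{\rm like}^2$.

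## VII. Conclusion and Future Work

The $\alpha\beta$-HMM can combine a fixed forgetting rate with unlimited steady-state resolution, and this is possible exactly when $\max\{1,\beta\}<d/2$. Outside this range, Theorem 3 gives the exponent required of $\alpha$. We have not determined the behavior at $h=h_c>0$ or at $a=a_c>0$, nor whether (9) can be improved to $p^e_M\to1$ for discrete observations. General likelihood mismatch and networks of agents also remain to be studied.

## Supplementary Material

### I. Proof of Lemma 1

Set $Z_0=1$ and $Z_t/Z_{t-1}=\sum_\theta(\mu_{t-1}(\theta)+\lambda/M)r_{t-1,t}(\theta)$. Iterating (1) from time $u$ gives
$$Z_t\mu_t(\theta)=Z_u\mu_u(\theta)r_{u,t}(\theta)+\frac\lambda M\sum_{s=u}^{t-1}Z_sr_{s,t}(\theta). \tag{10}$$
The series has bounded partial sums as $u\to-\infty$. Its terms therefore tend to zero, and so does the first term on the right. Thus $Z_t\mu_t(\theta)=\frac\lambda M\sum_{s<t}Z_sr_{s,t}(\theta)$.

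Taking $\theta=\theta_0$ gives the formula for $z_t$. Summing over $\theta$ gives $Z_t=\lambda\sum_{s<t}Z_sW^M_{s,t}$, and induction gives the inequality in (2). Dividing by $z_t$ and using $z_{j+1}=z_j(1+\lambda Y_j/M)$ gives (3).

Finally, start the filter at time $u$ from the point mass at $\theta_0$. Sum (10) over $\theta\ne\theta_0$ and use $z_t\ge z_s$ to get
$$Y_t\le1+\lambda\sum_{s=u}^{t-1}Y_s\widetilde W^M_{s,t}.$$
By induction, $Y_0\le\sum_{s=u}^0G_{s,0}[\widetilde W^M]$. Let $u\to-\infty$. ∎

### II. Proof of Lemma 2

Put $\epsilon=\lambda/(M\hat\mu_M)$. At the fixed point, the belief ratio $x$ of $\theta$ to $\theta_0$ solves $x=e^{-\beta A(\theta)}(x+\epsilon)/(1+\epsilon)$. Normalization gives
$$1=\hat\mu_M+\frac\lambda M\sum_{\theta\ne\theta_0}\frac1{(1+\epsilon)e^{\beta A(\theta)}-1}.$$
If $\hat\mu_M\to m>0$ along a subsequence, then $\epsilon\to0$, and Fatou's lemma gives $m\le1-\lambda J$. If $J<\infty$, replacing $\epsilon$ by zero gives $\liminf\hat\mu_M\ge1-\lambda J$. Here the Riemann sums converge because their step functions are dominated by $C|\theta|^{-2}$. ∎

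### III. Proof of Lemma 3

*Part 1.* Let $\nu$ be a distribution on $K$ with mean $\theta$, supported within distance $\rho$ of $\theta$. Jensen's inequality and the Hessian bound give
$$\int r_{s,t}\,d\nu\ge r_{s,t}(\theta)e^{-Cn\rho^2}.$$
For the lower bounds, take $\nu$ to be $q$ conditioned on a cube of side $cn^{-1/2}$ centered at $\theta$, or $q_M$ conditioned on such a cube centered at $0$. In either case the cube has mass at least $cn^{-d/2}$. For the upper bound in (4), take $\nu$ uniform on each grid cell and average over the cells.

*Part 2.* For a small $\eta>0$, define
$$V_{u,v}=\sup_{\theta\in K}e^{\beta f(\theta)},\qquad f(\theta)=\theta\cdot S_{u,v}-nA(\theta)+3\eta n|\theta|^2.$$
Let $g=\gamma\beta<1$, and let $K^+$ be the closed unit neighborhood of $K$. Jensen's inequality on balls of radius $n^{-1/2}$ gives $V_{u,v}^\gamma\le Cn^{d/2}\int_{K^+}e^{gf}$. Strong convexity gives $A(g\theta)-gA(\theta)\le-c|\theta|^2$ on $K^+$. For $\eta$ small enough, it follows that $\mathbb Ee^{gf(\theta)}\le e^{-cn|\theta|^2}$, and so $\mathbb EV_{u,v}^\gamma\le C$.

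For $s\in I$ and $t\in I'$, we have $(t-s)A\ge nA$ and
$$\theta\cdot(S_{s,u}+S_{v,t})\le\eta n|\theta|^2+\frac{O_I+O_{I'}}{2\eta n}.$$
Hence $r_{s,t}(\theta)\le V_{u,v}e^{C(O_I+O_{I'})/n}e^{-2\beta\eta n|\theta|^2}$. Nonzero grid points satisfy $|\theta|\ge\Delta$, so singleton intervals give (6).

Every point $x$ in the cell of a nonzero grid point $\theta$ satisfies $|x|\le C|\theta|$. Comparison with a Gaussian integral therefore gives $M^{-1}\sum_{\theta\ne0}e^{-\beta\eta n|\theta|^2}\le Cn^{-d/2}$, which proves (7). The bound on $\mathbb EW_{0,n}^\gamma$ follows by taking singletons and letting $M\to\infty$.

*Part 3.* Apply Doob's inequality to the exponential martingale of each coordinate. Assumption 1 gives $\mathbb P[O_I>x|I|]\le Ce^{-cx}$. ∎

### IV. Proof of Lemma 4

Let $p=\mathbb P[X_n>x]>0$. Call the block $((j-1)n,jn]$ *good* if its copy of $X_n$ exceeds $x$. These events are independent. Let $j_1<\dots<j_k$ be the good blocks among the first $m$. Set $j_0=0$, $j_{k+1}=m+1$ and $g_i=j_i-j_{i-1}$.

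Restrict $G_{0,mn+1}$ to chains whose interior points visit exactly the good blocks. The $i$th connecting jump has length at most $2g_in$. By (4) and the arithmetic–geometric mean inequality,
$$G_{0,mn+1}\ge(xn^{d/2})^k\prod_{i=1}^{k+1}c(g_in)^{-d/2}
\ge n^{-d/2}x^k\Big[c\Big(\frac{k+1}{m+1}\Big)^{d/2}\Big]^{k+1}.$$
The logarithm of the last expression, divided by $m$, is bounded and converges almost surely to $p\log(cxp^{d/2})$. Since $\mathbb E\log G_{0,mn+1}\le0$, we obtain $cxp^{d/2}\le1$. ∎

### V. Proof of Theorem 1

*Lower bound.* Suppose $\lambda^\gamma\sum_n\mathbb EW_{0,n}^\gamma\le1$. Splitting off the last jump gives
$$\mathbb EG_{0,n}^\gamma\le\sum_{j=1}^n\mathbb EG_{0,n-j}^\gamma\;\lambda^\gamma\,\mathbb EW_{0,j}^\gamma .$$
By induction $\mathbb EG_{0,n}^\gamma\le1$, and so $\mathbb E\log G_{0,n}\le0$. This proves the first inequality in (8). If $\max\{1,\beta\}<d/2$, choose $\gamma\in(2/d,\bar\gamma)$. The series converges by Lemma 3, so $\lambda_c>0$.

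*Upper bound.* The function $\log G_{0,n}$ is convex in the observations. Hence $\mathbb E\log G_{0,n}\ge\log\hat G_{0,n}$, where a hat denotes evaluation at zero observations. We have $\sum_n\hat W_{0,n}=J$. If $\lambda J>1$, choose $n_0$ with $\rho=\lambda\sum_{n\le n_0}\hat W_{0,n}>1$. Then $\sum_{n=1}^{kn_0}\hat G_{0,n}\ge\rho^k$ for all $k$, so some $\hat G_{0,n}$ exceeds one. This proves (8), and shows that $\lambda_c=0$ for $d\le2$.

*The case $d\ge3$, $\beta\ge d/2$.* Suppose that $0<\lambda<\lambda_c$. To include $\beta=d/2$, we count bursts by their start, end and parameter, as in the theory of scan statistics [16].

Fix a closed ball $K_0$ in the interior of $K$ with $0\notin K_0$. For large $k$, let $m=\lceil\log^2k\rceil$ and $n=3mk$. Let $\mathcal H$ consist of the triples $H=(s,t,\theta)$ with
$$s\in m\{1,\dots,k\},\qquad t\in m\{2k+1,\dots,3k\},$$
and $\theta$ in a fixed maximal $k^{-1/2}$-separated subset of $K_0$. Then $|\mathcal H|\asymp k^{2+d/2}$.

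Put $\ell_H=\theta\cdot S_{s,t}-(t-s)A(\theta)$ and $d\mathbb P_H=e^{\ell_H}d\mathbb P$. Under $\mathbb P_H$, the observations have parameter $\theta$ on $(s,t]$ and parameter zero elsewhere.

By strong convexity, the Bhattacharyya coefficient of two parameters $\theta,\theta'\in K$ is at most $e^{-c|\theta-\theta'|^2}$. The parameter sequences of two distinct triples differ either by a constant on $m$ observations, or by $k^{-1/2}$ on $mk$ observations. Consequently,
$$\mathbb P_H[\ell_{H'}\ge\ell_H]\le\mathbb Ee^{(\ell_H+\ell_{H'})/2}\le e^{-cm}\qquad(H'\ne H).$$
Under $\mathbb P_H$, the mean of $\ell_H$ is of order $n$ and its variance is $O(n)$. By a union bound and Chebyshev's inequality, the disjoint events
$$E_H=\{\ell_H>\ell_{H'}\text{ for all }H'\ne H\}\cap\{0\le\ell_H<Cn\}$$
satisfy $\mathbb P_H[E_H]\ge1/2$ for large $k$. Therefore some integer $u\ge0$ satisfies
$$\sum_H\mathbb P_H[E_H,\ u\le\ell_H<u+1]\ge c|\mathcal H|/n.$$
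The union of these events has $\mathbb P$-probability at least $ce^{-u}|\mathcal H|/n$. On this union, (5) gives $X_n>cn^{-d}e^{\beta u}$. Lemma 4 now yields
$$ce^{-u}|\mathcal H|/n\le Cn^2e^{-2\beta u/d}\le Cn^2e^{-u}.$$
Thus $k^{2+d/2}\le Ck^3\log^6k$, which is false for large $k$ because $d\ge3$. ∎

### VI. Proof of Lemma 5

By Theorem 1, $2/d<\bar\gamma$. Fix $\lambda<\lambda_1<\lambda_2<\lambda_c$ and $\gamma_1\in(2/d,\bar\gamma)$.

*Step 1: a moment above $2/d$.* Let $X_n^{(k)}$ be the contribution of chains with $k$ jumps to $X_n$, evaluated at $\lambda_2$. Lemma 4 gives $\mathbb E(X_n^{(k)})^{\gamma_0}\le C(\gamma_0)$ for every $0<\gamma_0<2/d$. Independence of disjoint segments and Lemma 3 give
$$\mathbb E(X_n^{(k)})^{\gamma_1}\le n^{1-\gamma_1d/2}B^k,\qquad B=\max\Big\{1,\lambda_2^{\gamma_1}\sum_j\mathbb EW_{0,j}^{\gamma_1}\Big\}<\infty.$$
Choose $\tau\in(0,1)$ so small that $\rho=B^{\tau d/2}\lambda_1/\lambda_2<1$. Then choose $\gamma_0$ so close to $2/d$ that $\gamma_2=(1-\tau)\gamma_0+\tau\gamma_1>2/d$. Hölder's inequality gives
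$$\big\|(\lambda_1/\lambda_2)^kX_n^{(k)}\big\|_{\gamma_2}\le Cn^{-c}\rho^k\qquad(n\ge1,\ k\ge0). \tag{11}$$
Fix $\gamma\in(2/d,\gamma_2)$, and use Lemma 3 with this $\gamma$ from now on.

*Step 2: long and short jumps.* We choose large integers $\kappa$, $b$ and $M_0$, in that order. Let $I_j=((j-1)b,jb]$. A jump from $I_i$ to $I_j$ is *long* if $j-i>\kappa$, and *short* otherwise. By (4), we can choose $M_0$ so that $\lambda\bar w\le\lambda_1W$ on all short jumps. By (7), every long jump from $I_i$ to $I_j$ satisfies
$$\lambda\bar w_{s,t}\le R_{ij}\Omega_i\Omega_j,$$
where
$$R_{ij}=C((j-i)b)^{-d/2}V_{\max I_i,\min I_j},\qquad\Omega_i=e^{CO_{I_i}/(\kappa b)}\ge1.$$
Since $\gamma d/2>1$,
$$Q:=\sum_{i<j-\kappa}\mathbb ER_{ij}^\gamma\le Cb^{-\gamma d/2}. \tag{12}$$
Define $p$ by $1/p=1/\gamma-1/\gamma_2$. By part 3 of Lemma 3, we can fix $\kappa$ so that $\mathbb E\Omega_i^{2p}\le C$ for all $b$.

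*Step 3: clusters.* For $i\le j$, let $H_{ij}$ be the total weight, with factors $\lambda\bar w$, of chains that start in $I_i$, end in $I_j$ and have only short jumps. One-point chains are included. With $m=j-i+1$, each such chain has at least $(m-1)/\kappa$ jumps. Summing the $\gamma_2$th powers in (11) over these values of $k$ gives
$$\|H_{ij}\|_{\gamma_2}\le C(mb)^{d/2}b^{-c}\rho^{(m-1)/\kappa}.$$
Hölder's inequality gives $\|H_{ij}\Omega_i\Omega_j\|_\gamma\le C\|H_{ij}\|_{\gamma_2}$. Hence, with constants independent of $b$,
$$P:=\sum_{i\le j}\mathbb E(H_{ij}\Omega_i\Omega_j)^\gamma\le Cb^{\gamma d/2-c}. \tag{13}$$
In (12) and (13) the sum is over $i$, and its value does not depend on $j$. Fix $b$ so large that these bounds give $PQ<1$.

*Step 4: summation.* Every chain ending in $I_0$ splits uniquely into clusters of short jumps separated by long jumps. Group the chains by the first and last block of each cluster. The total weight of a group is at most an alternating product of factors $H_{ij}\Omega_i\Omega_j$ and $R_{ji'}$.

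The first type of factor uses observations with indices in $(\min I_i,\max I_j]$. The second uses indices in $(\max I_j,\min I_{i'}]$. These ranges are disjoint, so all factors in a product are independent. Taking $\gamma$th moments and summing over groups gives
$$\mathbb E\,U[\bar w]^\gamma\le P\sum_{l\ge0}(PQ)^l<\infty.\qquad∎$$

### VII. Proof of Theorem 2

*Part 1.* Lemmas 1 and 5 and dominated convergence give $\limsup_MY_0\le U<\infty$ almost surely. By stationarity, almost surely every $Y_s$ is bounded in $M$. Summing (3) over $\theta\ne\theta_0$ gives
$$Y_t=1+\lambda\sum_{s<t}Y_s\widetilde W^M_{s,t}\prod_{j=s}^{t-1}(1+\lambda Y_j/M)^{-1}.$$
Each product tends to one. By Fatou's lemma, $y_t=\liminf_MY_t$ satisfies $y_t\ge1+\lambda\sum_{s<t}y_sW_{s,t}$. Iterating gives $y_0\ge U$, so $Y_0\to U$.

By (3) and (6),
$$\max_{\theta\ne\theta_0}\frac{\mu_0(\theta)}{\mu_0(\theta_0)}\le\frac\lambda M\sum_{s<0}Y_sV_{s,0}e^{-c|s|\Delta^2}.$$
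The variables $Y_s$ and $V_{s,0}$ are independent. With $\gamma>2/d$ from Lemma 5, Markov's inequality gives
$$p^e_M\le CM^{-\gamma}\sum_{n\ge1}e^{-cn\Delta^2}\le CM^{2/d-\gamma}.$$

*Part 2.* Choose $n$ with $\mathbb E\log G_{0,n}>0$, and let $\underline G_{s,t}=\inf_{M\ge M_0}G^M_{s,t}$. These variables are supermultiplicative and are at least $c(t-s)^{-d/2}$ for $s<t$. By monotone convergence, $\mathbb E\log\underline G_{0,n}>0$ for large $M_0$. The strong law of large numbers then shows that $\underline G_{s,t}$ almost surely grows exponentially as $s\to-\infty$.

For $M\ge M_0$, relation (2) gives
$$M\mu_0(\theta_0)\le\lambda\sum_{s<0}\frac1{\underline G_{s,0}}<\infty,\qquad\pi_{s,0}\le\frac{Z_s}{Z_{-1}}\le\frac1{\underline G_{s,-1}}.$$
Define $T=\sum_{s<0}|s|/\underline G_{s,-1}$ and $y=\sum_{s<0}\pi_{s,0}S_{s,-1}$. Both series converge absolutely almost surely, and $T$ does not depend on $M$. By (3), the pair $(T,y)$ is independent of $\xi_0$. Jensen's inequality in (3) gives
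$$\log\frac{\mu_0(\theta)}{\mu_0(\theta_0)}\ge\beta\big[\theta\cdot(\xi_0+y)-TA(\theta)\big]. \tag{14}$$
Apply this to the $2d$ nearest neighbors of $\theta_0$. A correct decision forces $|\xi_0+y|\le CT\Delta$. Hence
$$1-p^e_M\le\mathbb E\,\psi(CT\Delta),\qquad\psi(\epsilon)=\sup_x\mathbb P[|\xi_0-x|\le\epsilon].$$
As $\epsilon\downarrow0$, the concentration function $\psi$ decreases to the largest atom of $\xi_0$. Bounded convergence proves (9). ∎

### VIII. Proof of Theorem 3

Put $N=\Delta^{-2}$ and $\sigma=ad/2$, so that $M\asymp N^{d/2}$ and $\lambda\asymp N^{-\sigma}$. The value $a=a_c$ corresponds to $\sigma=\max\{1-d/2,(\beta-d/2)/2\}$.

*The case $a>a_c$.* Choose $\gamma<\bar\gamma$ close enough to $\bar\gamma$ that
$$\sigma\gamma>\omega:=\max\{u/2,v,0\},\qquad u=1-\gamma d/2,\quad v=\gamma(1-d/2).$$
Note that $u-v=1-\gamma>0$.

List a chain backwards as $0=t_0>t_1>\dots>t_k$. Let $\ell_i$ be the largest power of two not exceeding $t_{i-1}-t_i$, and set $\ell_{k+1}=\ell_k$. For a large fixed power of two $\kappa\ge4$, put
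$$m_i=\min\{\ell_i,\ell_{i+1}\},\qquad b_i=\max\{1,m_i/\kappa\}.$$
Let $I_i$ be the dyadic block of $b_i$ integers containing $t_i$, and let $I_0=\{0\}$. The gap between $I_i$ and $I_{i-1}$ is at least $\ell_i/2$.

Group chains by the data $(\ell_i,I_i)_{i\le k}$. A group has at most $\prod b_i$ members. By (7), its total weight in $U[\widetilde W^M]$ is at most
$$\prod_{i=1}^kC\lambda b_i\ell_i^{-d/2}e^{-c\ell_i/N}\,V_i\,e^{CO_{I_i}/(\kappa b_i)},$$
where $V_i$ belongs to the gap between $I_i$ and $I_{i-1}$. Here we used that $O_{I_i}=0$ when $b_i=1$. The random factors are independent, and their $\gamma$th moments are bounded once $\kappa$ is large.

Given the scales and $I_{i-1}$, there are at most $C\ell_i/b_i$ choices for $I_i$. Lemma 1 therefore gives
$$\mathbb E(Y_0-1)^\gamma\le\sum_{k\ge1}\ \sum_{\ell_1,\dots,\ell_k}\ \prod_{i=1}^kC\lambda^\gamma\ell_i^{\,u}m_i^{\,v-u}e^{-c\ell_i/N}. \tag{15}$$
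Let $x_i=\min\{1,\log_N\ell_i\}$. Then $\prod_i\ell_i^um_i^{v-u}\le N^E\prod_i\max\{1,\ell_i/N\}$, where
$$\begin{aligned}E&=\sum_{i=1}^k\big[ux_i-(u-v)\min\{x_i,x_{i+1}\}\big]\\
&=\sum_{i=1}^{k-1}\Big[\frac u2|x_i-x_{i+1}|+v\min\{x_i,x_{i+1}\}\Big]+\Big[\frac u2x_1+\Big(v-\frac u2\Big)x_k\Big].\end{aligned}$$
Each of the first $k-1$ brackets is at most $\omega\max\{x_i,x_{i+1}\}\le\omega$. The last is linear on $[0,1]^2$, with corner values $0$, $u/2$, $v-u/2$ and $v$, all at most $\omega$. Thus $E\le k\omega$.

The sum of $\max\{1,\ell/N\}e^{-c\ell/N}$ over dyadic $\ell$ is $O(\log N)$. The right side of (15) is consequently at most $\sum_{k\ge1}(C\lambda^\gamma N^\omega\log N)^k$, which tends to zero.

*The case $a<a_c$.* Fix a small $\eta>0$ and an integer $k$. Let $b=\lfloor N^{1-\eta}\rfloor$ and $n=kb+1$, and consider the blocks $((j-1)b,jb]$, $1\le j\le k$.

If $\sigma<1-d/2$, use chains with one point in each block. By (4),
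$$G^M_{0,n}\ge b^k(c\lambda b^{-d/2})^{k+1}. \tag{16}$$

Otherwise $2\sigma<\beta-d/2$. Fix an interior point $\theta_1\ne0$ of $K$, and put $D=\theta_1\cdot\nabla A(\theta_1)-A(\theta_1)>0$. For small $\epsilon>0$, let $m=\lfloor(1-\epsilon)D^{-1}\log b\rfloor$. By Cramér's lower bound, the mean of $m$ observations lies within $\epsilon$ of $\nabla A(\theta_1)$ with probability at least $e^{-m(D+o(1))}=b^{-1+\epsilon-o(1)}$.

Each block contains of order $b/m$ disjoint stretches of length $m$. With probability tending to one, every block therefore contains a stretch with such a mean. On that stretch, $r_{s,t}(\theta)\ge e^{\beta m(D-C\epsilon)}$ whenever $|\theta-\theta_1|\le\epsilon$. For $\epsilon$ small and $M$ large, this gives $W^M_{s,t}\ge b^{\beta-\eta}$. The chain through the endpoints of these stretches yields
$$G^M_{0,n}\ge(\lambda b^{\beta-\eta})^k(c\lambda b^{-d/2})^{k+1}. \tag{17}$$

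For $\eta$ small, each block contributes a fixed positive power of $N$ in (16) or (17). We can therefore fix $k$ so that $G^M_{-n-1,-1}\ge2M/\lambda$ with probability tending to one. On this event, (2) gives
$$z_0\ge\frac\lambda MZ_{-1}\ge2Z_{-n-1}\ge2z_{-n-1}.$$
Hence $\sum_{s=-n-1}^{-1}\pi_{s,0}=1-z_{-n-1}/z_0\ge1/2$. Summing (3) over all states and using (4),
$$Y_0=M\sum_{s<0}\pi_{s,0}W^M_{s,0}\ge cM(n+1)^{-d/2}\ge cN^{\eta d/2}\to\infty.\qquad∎$$

## References

[1] D. Sui, H. Pu, Y. Shao, S. Leng, and S. Vlaski, "Alpha-Beta HMM: Interpretable low-parameter hidden Markov filtering in dynamic environments," arXiv:2504.01759.

[2] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, 1996.

[3] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Fundamental social learning scaling law for tracking hidden Markov models," *Proc. IEEE ICASSP*, 2025.

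[4] A. Pambukyan and H. Nersisyan, "Sliding-window detection of hidden regimes under stochastic switching," arXiv:2611.34905.

[5] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[6] Y.-C. Yao, "Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches," *Ann. Statist.*, vol. 12, 1984.

[7] R. P. Adams and D. J. C. MacKay, "Bayesian online changepoint detection," arXiv:0710.3742.

[8] J. F. C. Kingman, "A simple model for the balance between selection and mutation," *J. Appl. Probab.*, vol. 15, 1978.

[9] L. Yuan, "Kingman's model with random mutation probabilities: Convergence and condensation I," *Adv. Appl. Probab.*, vol. 54, 2022.

[10] M. Bernard, J.-P. Bouchaud, and P. Le Doussal, "A mean-field theory for heterogeneous random growth with redistribution," preprint, 2025.

[11] T. Bodineau and G. Giacomin, "On the localization transition of random copolymers near selective interfaces," *J. Stat. Phys.*, vol. 117, 2004.

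[12] B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli, "Fractional moment bounds and disorder relevance for pinning models," *Commun. Math. Phys.*, vol. 287, 2009.

[13] F. L. Toninelli, "Coarse graining, fractional moments and the critical slope of random copolymers," *Electron. J. Probab.*, vol. 14, 2009.

[14] J.-C. Mourrat, "On the delocalized phase of the random pinning model," *Séminaire de Probabilités XLIV*, 2012.

[15] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[16] D. Siegmund and E. S. Venkatraman, "Using the generalized likelihood ratio statistic for sequential detection of a change-point," *Ann. Statist.*, vol. 23, 1995.
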